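\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{Zero-sum switching games with two modes and stopping reduce to polylogarithmically many linear problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time zero-sum switching games with bounded payoffs and signed switching costs, driven by an uncontrolled process of expected lifetime at most $H$. Both players may change the mode or stop the game, in turn or simultaneously. For any number $m$ of modes, the value is obtained to accuracy $\varepsilon$ from $O(m\log(H/\varepsilon))$ games without stopping and as many Dynkin games. For two modes, it is obtained from $O(\log^3(H/\varepsilon))$ linear problems, whatever the state space. This gives a nearly linear time algorithm on finite Markov chains, and a quasi-polynomial algorithm for path-dependent models that are accessible only by simulation. The results extend to more modes when each communicating class contains at most two. Larger classes are not solved here.
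\end{abstract}

\noindent\textbf{MSC2010 Classification:} 91A15, 60G40, 93E20, 65C05, 68Q25.

\smallskip
\noindent\textbf{Key words:} optimal switching, switching games, Dynkin games, dynamic programming, nested simulation.

\section{Introduction}
A two-mode optimal switching problem with signed costs is closely tied to a Dynkin game, whose value is the difference of the two switching values \cite{YG,GT}. Motivated by this, Martyr \cite{Martyr} justified explicit backward induction for signed costs on a general filtration. That scheme nests one conditional expectation per period, so a direct implementation by simulation has a cost exponential in the horizon. Here the connection with Dynkin games is used as an algorithm. It replaces backward induction by polylogarithmically many linear problems, even when an opponent can reverse the controller's switches and either party can end the contract.

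\subsection{Literature review}
Zero-sum switching games are studied in \cite{HMM}, and games in which both players act on one common regime in \cite{LL}. The usual numerical methods for switching combine backward induction with regression \cite{CL,ACLP}, and their accuracy depends on the basis functions.

Methods that need only a simulator include sparse sampling \cite{KMN}, whose cost is exponential in the horizon, and multilevel estimators of nested expectations such as \cite{SHK}. The work closest in aim to ours is that of Chen and Goldberg \cite{CG}. For one-player optimal stopping with payoffs in $[0,1]$, they reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ nested conditional expectations, at a cost polynomial in the horizon for fixed $\varepsilon$.

On a finite state space, the bounds for value iteration and strategy iteration \cite{HMZ} grow at least linearly with $H$. Recent algorithms avoid this for general games: see \cite{OAI,SF} for quasi-polynomial time, and \cite{Conc} for polynomial-time approximation of games with simultaneous moves. They work with an explicitly listed state space. We know of no nearly linear time bound, and no quasi-polynomial simulation bound, for games in which both players control a reversible switch.

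\subsection{Aim and results}
Throughout, the driving process is uncontrolled, its expected lifetime is at most $H$, and one-period payoffs are bounded by $1$. Put $\Lambda=\log(2mH/\varepsilon)$.
\begin{enumerate}
\item For every $m$, stopping can be removed at the price of $O(m\log(H/\varepsilon))$ auxiliary games without stopping and as many Dynkin games (Theorem~\ref{thm:removal}).
\item If every communicating class has at most two modes, then $O(m\Lambda^3)$ linear problems give the value to within $\varepsilon$ at all states (Theorem~\ref{thm:main}). There is no condition on the state space, on mixing, or on the signs of the costs.
\item Under the same condition and for fixed $m$, the value is computed in nearly linear time on a finite chain (Corollary~\ref{cor:time}), and with $\exp(O(\Lambda^4))$ simulator calls in general (Corollary~\ref{cor:sim}).
\end{enumerate}
Items 2 and 3 fall short of a result for every fixed number of modes. In particular, they do not cover the four-mode game in which each player owns a reversible two-position switch.

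The main step is Theorem~\ref{thm:verification}. It uses a correction which essentially never increases the positive part of the residual of the dynamic programming equation. At each state, the correction either removes that residual or raises the estimate by a definite amount. The second outcome cannot occur $2m+1$ times in a row, so the residual disappears at all states together.

Several ingredients have precedents. Restarting a stopped play recalls \cite{KV}, iterating on supersolutions appears in \cite{CGl}, and fixing a coordinate once its range has shrunk is in the spirit of \cite{SS}. The sampled tree in Corollary~\ref{cor:sim} is that of \cite{KMN}.

\section{Discrete-time switching games}
\subsection{Definitions}
\subsubsection{Probabilistic setup.}
Let $E$ be a measurable space and $Q$ a sub-Markov kernel on $E$. A Markov chain with kernel $P$ and discount factor $\beta$ corresponds to $Q=\beta P$. A path-dependent model on $\{0,\dots,T\}$ is included by taking for $E$ the set of histories. Then $Q$ is the one-step conditional expectation, and $Q=0$ at time $T$.

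\subsubsection{Switching game definitions.}
The modes are $1,\dots,m$. In state $x$ and mode $i$, the players choose actions $a,b$ from finite sets and the maximiser receives $\psi(x,i,a,b)$. The next mode is $j$ with probability $p(j\mid x,i,a,b)$, and with the remaining probability the game stops. The state moves according to $Q$, whatever the actions. The \emph{one-step operator} $G_x\colon\R^m\to\R^m$ is
\[
G_x(v)_i=\operatorname{val}_{a,b}\Big[\psi(x,i,a,b)+\sum_j p(j\mid x,i,a,b)\,v_j\Big].
\]
Here $\operatorname{val}$ is a max--min or min--max if the players move in turn, and the value of a matrix game if they move simultaneously. The recursion of \cite{Martyr} has $G_x(v)_i=\max_j\{-\gamma_{i,j}+\Psi_j+v_j\}$. A Dynkin game has $m=1$ and $G_x(v)=\max\{L,\min\{U,\Psi+v\}\}$. A two-mode example to keep in mind is
\[
G_x(v)_i=\max\Big\{L_i,\ \min\Big\{U_i,\ \max_j\min_k\,[-\gamma_{i,j}+\gamma'_{j,k}+\Psi_k+v_k]\Big\}\Big\},
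\]
where all the data are bounded functions of $x$ of arbitrary sign.

\subsection{The computational problem}
The value $V\colon E\to\R^m$ solves Shapley's equation \cite{Shapley}, $V(x)=G_x(QV(x))$, which we take as its definition. For a function $z$, write $G(z)$ for $x\mapsto G_x(z(x))$. The \emph{continuation value} $C=QV$ satisfies
\begin{equation}\label{eq:C}
C=F(C),\qquad F(z):=Q[G(z)].
\end{equation}
To \emph{solve the game to accuracy $\varepsilon$} is to find $z$ with $\|z-C\|\le\varepsilon$. Under the assumptions below, $G(z)$ is then within $\varepsilon$ of $V$.

\begin{definition}
A \emph{linear problem} is an equation $c=Q(g+ac)$, where $a\colon E\to[-1,1]$ and the bounded function $g\colon E\to\R$ are given. Solving it to accuracy $\delta$ means finding $\hat c$ with $\|\hat c-c\|\le\delta$.
\end{definition}

The solution $c=\sum_{n\ge0}Q(aQ)^ng$ is a single expectation along a path. The choice $a=0$ gives $Qg$. Also, $g+a\hat c$ is within $\delta$ of the solution of $u=g+aQu$.

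All our algorithms are \emph{pointwise} between calls to a solver. That is, the data for each call at a state $x$ are computed from the earlier answers at the same state $x$ and from evaluations of $G_x$.

\subsection{Notation, conventions and assumptions}
We write $|v|=\max_i|v_i|$ and $\|z\|=\sup_x|z(x)|$. Inequalities between vectors, and the addition of a scalar to a vector, are componentwise. All functions are measurable, and the constants in $O(\cdot)$ are absolute.

\begin{assumption}\label{ass:basic}
A number $H\ge2$ with $\sum_{n\ge0}Q^n\one\le H$ is known. Moreover $\|G(0)\|\le1$, and for every $x$,
\begin{equation}\label{eq:mono}
u\le v+s,\ \ s\ge0\quad\Longrightarrow\quad G_x(u)\le G_x(v)+s .
\end{equation}
\end{assumption}

The operators above satisfy \eqref{eq:mono}, and this is the only structural property of them that is used. It implies that $G_x$ is monotone and $1$-Lipschitz. Any family of maps satisfying \eqref{eq:mono} and bounded at $0$ will be called a game. A game is \emph{conservative}, or without stopping, if also $G_x(v+s)=G_x(v)+s$ for all $s\in\R$.

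The next assumption is imposed only where it is mentioned. It holds automatically if $m\le2$.

\begin{assumption}\label{ass:pairs}
The modes are partitioned into known classes $I_1,I_2,\dots$ of size at most two. For $i\in I_\ell$, the number $G_x(v)_i$ depends only on the $v_j$ with $j\in I_1\cup\dots\cup I_\ell$.
\end{assumption}

\section{Comparison principles}
The following facts are standard. A proof is given in the appendix.

\begin{proposition}\label{prop:comp}
Let $\Phi_x$, $x\in E$, be $1$-Lipschitz maps of $(\R^d,|\cdot|)$ with $\|\Phi(0)\|<\infty$, and let $\alpha,\beta\ge0$ be constants.
\begin{enumerate}
\item If $u\colon E\to[0,\infty)$ is bounded and $u\le\max\{Qu+\alpha,\beta\}$, then $u\le\beta+\alpha H$.
\item The equation $v=\Phi(Qv)$ has a unique bounded solution. It satisfies $\|v\|\le H\|\Phi(0)\|$ and $\|z-v\|\le H\|\Phi(Qz)-z\|$ for bounded $z$. The function $c=Qv$ is the unique bounded solution of $c=Q\Phi(c)$.
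\item Suppose that $\Phi$ satisfies \eqref{eq:mono} and that $z$ is bounded. If $Q\Phi(z)\le z+\alpha$, then $c\le z+\alpha H$. If $Q\Phi(z)\ge z-\alpha$, then $c\ge z-\alpha H$.
\end{enumerate}
\end{proposition}

\section{The verification theorem}
This section postulates a certain correction to an estimate of $C$, and shows that $2m+1$ such corrections reduce the error by a constant factor. Corrections are constructed in Section~\ref{sec:exist}.

\subsection{An iterative correction}
Fix $A>0$. For $p\in\R^m$ and $s\in\R$, put
\[
\Pi(p)_i=\max\{p_i,\ \max_jp_j-A\},\qquad [s]_0^A=\min\{A,\max\{0,s\}\}.
\]
The map $\Pi$ is $1$-Lipschitz, commutes with adding scalars, and preserves the largest coordinate. The \emph{residual} of a bounded function $z\colon E\to\R^m$ is
\[
b_z(x)=\max_i\big(F(z)(x)_i-z(x)_i\big)^+ .
\]

\begin{definition}\label{def:corr}
Let $\gamma>0$. An \emph{$(A,\gamma)$-correction} of $z$ consists of a function $h\colon E\to[-A,0]^m$ with $\max_ih_i=0$, a function $r\colon E\to\R$ and a function $\varphi\colon E\to[0,A]$, such that
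\begin{align}
\big\|\Pi\big(F(z+h)-z\big)-(h+r)\big\|&\le\gamma,\label{eq:shape}\\
\big\|[r+Q\varphi]_0^A-\varphi\big\|&\le\gamma.\label{eq:level}
\end{align}
The corrected estimate is $z'=z+h+\varphi$. A state $x$ is \emph{capped} if $\varphi(x)\ge A-\gamma$.
\end{definition}

Thus $h$ adjusts the differences between modes, and a Dynkin game with running reward $r$ adjusts their common level.

\begin{lemma}\label{lem:round}
Under Assumption~\ref{ass:basic}, a corrected estimate has the following properties.
\begin{enumerate}
\item At a state that is not capped, $b_{z'}\le2\gamma$.
\item At a capped state, $b_{z'}\le b_z+3\gamma$ and $\sum_iz'_i\ge\sum_iz_i+A-m\gamma$.
\item If $z\le C+A+\eta$ for a constant $\eta\ge0$, then $z'\le C+A+\eta+4\gamma H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $p=F(z+h)-z$. By \eqref{eq:shape},
\begin{equation}\label{eq:pr}
p\le h+r+\gamma,\qquad \big|\max_ip_i-r\big|\le\gamma .
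\end{equation}
Since $\varphi\ge0$, property \eqref{eq:mono} gives $F(z')\le F(z+h)+Q\varphi$. Hence
\begin{equation}\label{eq:res}
F(z')-z'\le r+Q\varphi-\varphi+\gamma .
\end{equation}

If $x$ is not capped, then $[r+Q\varphi]_0^A<A$ at $x$ by \eqref{eq:level}. Thus $r+Q\varphi\le[r+Q\varphi]_0^A\le\varphi+\gamma$, and \eqref{eq:res} proves the first claim.

If $x$ is capped, then $Q\varphi\le A\le\varphi+\gamma$ at $x$. Because $h\le0$, we have $p\le F(z)-z$, and so $r\le b_z+\gamma$ by \eqref{eq:pr}. Now \eqref{eq:res} gives $b_{z'}\le b_z+3\gamma$. Every coordinate of $h+\varphi$ is at least $-\gamma$, and one of them is at least $A-\gamma$. This proves the second claim.

For the third, put $u=\max_i(z'_i-C_i-A)^+$, and fix a state and a mode $i$. If $h_i+\varphi\le2\gamma$, then $z'_i-C_i-A\le\eta+2\gamma$. Otherwise $\varphi>2\gamma$ and $h_i>2\gamma-A$. The first of these inequalities and \eqref{eq:level} give $[r+Q\varphi]_0^A>0$, so that
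\[
\varphi\le r+Q\varphi+\gamma .
\]
The second, with \eqref{eq:shape} and \eqref{eq:pr}, gives
\[
\Pi(p)_i\ge h_i+r-\gamma>r+\gamma-A\ge\max_jp_j-A .
\]
Therefore $\Pi(p)_i=p_i$ and $h_i+r\le p_i+\gamma$. Combining these bounds,
\[
z'_i\le F(z+h)_i+Q\varphi+2\gamma .
\]
At all states, $z+h=z'-\varphi\le C+u+(A-\varphi)$, and the scalar $u+(A-\varphi)$ is non-negative. By \eqref{eq:mono} and \eqref{eq:C},
\[
F(z+h)\le C+Qu+Q(A-\varphi)\le C+Qu+A-Q\varphi .
\]
Hence $z'_i-C_i-A\le Qu+2\gamma$ in this case. Altogether $u\le\max\{Qu+2\gamma,\ \eta+2\gamma\}$, and Proposition~\ref{prop:comp}(1) gives $u\le\eta+4\gamma H$.
\end{proof}

\begin{theorem}[Verification Theorem]\label{thm:verification}
Let Assumption~\ref{ass:basic} hold and suppose that $\|z^0-C\|\le A$. Put $J=2m+1$ and $\gamma=A/(16mJH)$. For $k=1,\dots,J$, obtain $z^k$ from $z^{k-1}$ by any $(A,\gamma)$-correction. Then
\[
\|z^J-A/2-C\|\le 3A/4 .
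\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:round}(3), $z^J\le C+A+4J\gamma H$. Suppose that some state is capped in all $J$ corrections. Since $z^0\ge C-A$, Lemma~\ref{lem:round}(2) gives
\[
J(A-m\gamma)\le m(2A+4J\gamma H).
\]
This implies $A\le5mJ\gamma H=5A/16$, which is false. Every state is therefore uncapped at least once. Its residual is then at most $2\gamma$, and each later correction adds at most $3\gamma$ to this bound. So $b_{z^J}\le3J\gamma$ on $E$, and Proposition~\ref{prop:comp}(3) gives $z^J\ge C-3J\gamma H$. The claim follows because $4J\gamma H\le A/4$.
\end{proof}

\section{Construction of the corrections}\label{sec:exist}
\subsection{An explicit conservative game}
Fix $z$ and $A$. At each state, define for $c\in\R^m$
\begin{equation}\label{eq:S}
\begin{gathered}
\pi(c)=\max_i(c_i-z_i),\qquad h(c)=\Pi(c-z)-\pi(c),\\
S_x(c)=G_x\big(z+h(c)\big)+\pi(c).
\end{gathered}
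\end{equation}
Informally, $S$ restarts a stopped play in the mode that is best relative to $z$, and lets the maximiser move to that mode at cost $A$.

\begin{proposition}\label{prop:exist}
The family $S$ is a conservative game, and $\|S(0)\|\le1+2\|z\|+A$. An $(A,\gamma)$-correction of $z$ is obtained by solving this game, one linear problem and one Dynkin game, each to accuracy $\gamma/3$.
\end{proposition}
\begin{proof}
Adding a scalar to $c$ leaves $h(c)$ unchanged and adds that scalar to $\pi(c)$, so $S_x(c+s)=S_x(c)+s$. If $c\le c'$, put $s=\pi(c')-\pi(c)\ge0$. Then $h(c)\le h(c')+s$, and \eqref{eq:mono} gives $S_x(c)\le S_x(c')$. These two properties imply \eqref{eq:mono} for $S$. The bound on $S(0)$ follows from $|h(c)|\le A$.

Let $\hat c$ be within $\gamma/3$ of the continuation value of $S$, so that $\|QS(\hat c)-\hat c\|\le2\gamma/3$. Compute $q$ with $\|q-Q\pi(\hat c)\|\le\gamma/3$, and put $h=h(\hat c)$ and $r=\pi(\hat c)-q$. Then
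\[
F(z+h)-z=QS(\hat c)-Q\pi(\hat c)-z
\]
is within $\gamma$ of $\hat c-z-q$. As $\Pi(\hat c-z-q)=h+r$, inequality \eqref{eq:shape} holds.

Finally, solve the Dynkin game $\varphi^*=[r+Q\varphi^*]_0^A$ to accuracy $\gamma/3$. This gives a function $\varphi$ with values in $[0,A]$ and $\|\varphi-\varphi^*\|\le\gamma/3$, which satisfies \eqref{eq:level}.
\end{proof}

\begin{theorem}[Removal of stopping]\label{thm:removal}
Let Assumption~\ref{ass:basic} hold, let $m\ge1$ and let $0<\varepsilon<1$. The game is solved to accuracy $\varepsilon$ by a pointwise algorithm with $O(m\log(H/\varepsilon))$ rounds. Each round solves one conservative game with $m$ modes, one linear problem and one Dynkin game, each to accuracy $\varepsilon/(144m^2H)$.

These games are driven by the same kernel $Q$. Their one-step operators have size $O(mH)$ at $0$, and are evaluated with at most one evaluation of $G_x$. The linear problem has $\|g\|=O(mH^2)$.
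\end{theorem}
\begin{proof}
Start from $z=0$ and $A=H$, which is valid because $\|C\|\le H$. While $A>\varepsilon$, apply Theorem~\ref{thm:verification} with the corrections of Proposition~\ref{prop:exist}, and replace $(z,A)$ by $(z^J-A/2,\,3A/4)$. There are $O(\log(H/\varepsilon))$ such stages. Since $J\le3m$, we have $\gamma/3\ge\varepsilon/(144m^2H)$ throughout. Each stage starts with $\|z\|\le2H$, and a correction changes $z$ by at most $A\le H$. Thus $\|z\|=O(mH)$ at all times. The remaining bounds follow from Propositions~\ref{prop:exist} and \ref{prop:comp}(2).
\end{proof}

\subsection{Scalar equations}
A Dynkin game is an equation $w=f(Qw)$ in which each $f_x\colon\R\to\R$ is $1$-Lipschitz. A conservative two-mode game leads to an equation of the same form, but $f_x$ need not be monotone when both players control the switch. We first replace the nonlinearity by a pair of inequalities with linear data.

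\begin{lemma}\label{lem:surrogate}
Let $k\colon\R\to\R$ be $1$-Lipschitz, and put $\theta=15/16$. From $17$ values of $k$ one can compute $\sigma\in\{-1,0,1\}$ and $\rho$, with $|\rho|\le\max_{[-1,1]}|k|$, such that
\begin{equation}\label{eq:surrogate}
\rho+\min\{\sigma s,-\theta\}\le k(s)\le\rho+\max\{\sigma s,\theta\},\qquad |s|\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Put $\Delta=k(1)-k(-1)$. If $|\Delta|\ge3/2$, take $\sigma=\operatorname{sign}\Delta$ and $\rho=k(0)$. The function $t\mapsto t-k(\sigma t)$ is non-decreasing, and it increases by at most $1/2$ on $[-1,1]$. Hence $k(\sigma t)\le\rho+t$ for $0\le t\le1$, and $k(\sigma t)\le\rho+t+1/2\le\rho+\theta$ for $-1\le t\le0$. The lower bound is symmetric.

Now let $|\Delta|<3/2$. For $-1\le s\le s'\le1$, the difference $|k(s')-k(s)|$ is at most $s'-s$, and also at most $|\Delta|+2-(s'-s)$. Averaging the two bounds shows that it is at most $7/4$. Take $\sigma=0$, and let $\rho$ be the midpoint of the range of $k$ on the grid $\{-1,-7/8,\dots,1\}$. Then $|k(s)-\rho|\le7/8+1/16=\theta$.
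\end{proof}

The next lemma solves the linear equation with data $(\rho,\sigma)$ under an artificial discount, which is halved repeatedly. A state is frozen as soon as the solution there is large enough to improve the error bound.

\begin{lemma}\label{lem:freeze}
Let each $k_x$ be $1$-Lipschitz, and suppose that $e=k(Qe)$ and $\|e\|\le1$. A pointwise algorithm finds $\hat Y$ with $\|e-\hat Y\|\le1-1/256$. It uses $17$ values of each $k_x$ and $O(\log H)$ linear problems with $\|g\|\le3$, solved to accuracy $\delta_0=2^{-10}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:surrogate} at every state. Since $\|Qe\|\le1$, we have $|k_x|\le3$ on $[-1,1]$. Hence $\|\rho\|\le3$, and
\begin{equation}\label{eq:e}
\rho+\min\{\sigma Qe,-\theta\}\le e\le\rho+\max\{\sigma Qe,\theta\}.
\end{equation}
Put $\lambda=1/64$, $\kappa_n=64\cdot2^{-n}$ and $N=\lceil\log_2(2048H)\rceil$. Start with the empty frozen set $K_0$. For $n=0,\dots,N$, let $Y_n$ be the exact solution of
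\begin{equation}\label{eq:Y}
Y_n=y\ \text{ on }K_n,\qquad (1+\kappa_n)Y_n=\rho+\sigma QY_n\ \text{ off }K_n ,
\end{equation}
where $y$ denotes the values assigned to frozen states. One linear problem gives $\hat Y_n$ with $\|\hat Y_n-Y_n\|\le\delta_0$. Form $K_{n+1}$ by adding each $x\notin K_n$ with $|\hat Y_n(x)|\ge\lambda$, and assign it the value $y(x)=\hat Y_n(x)/2$. The output is $\hat Y_N$.

We prove by induction that
\begin{equation}\label{eq:inv}
\|Y_n\|\le3\lambda,\qquad |e-y|\le1-7\delta_0\ \text{ on }K_n .
\end{equation}
For $n=0$, equation \eqref{eq:Y} gives $\|Y_0\|\le\|\rho\|/\kappa_0\le3\lambda$.

Assume \eqref{eq:inv} for $n$. We first show that $\|e-Y_n\|\le1$. Suppose that $Y_n-e>1$ at some state. This state is not frozen, and $Y_n>0$ there. So $Y_n\le\rho+\sigma QY_n$, and \eqref{eq:e} gives
\[
Y_n-e\le\max\{\sigma Q(Y_n-e),\ \sigma QY_n+\theta\}\le\max\{Q|Y_n-e|,\ 1\},
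\]
because $\theta+3\lambda=1-16\delta_0$. The case $e-Y_n>1$ is symmetric. Thus $|e-Y_n|\le\max\{Q|e-Y_n|,1\}$ everywhere, and Proposition~\ref{prop:comp}(1) gives $\|e-Y_n\|\le1$.

Together with $|e|\le1$, this yields $|e-Y_n/2|\le1-|Y_n|/2$. At a newly frozen state $|Y_n|\ge\lambda-\delta_0$, so
\[
|e-y|\le1-\lambda/2+\delta_0=1-7\delta_0 .
\]

Next put $Z=Y_{n+1}-Y_n$. It vanishes on $K_n$, and $|Z|\le3\lambda/2+\delta_0$ at newly frozen states. Off $K_{n+1}$ we have $|Y_n|\le\lambda+\delta_0$ and
\[
(1+\kappa_{n+1})Z=\sigma QZ+\kappa_{n+1}Y_n ,
\]
so that $|Z|\le\max\{Q|Z|,\lambda+\delta_0\}$ there. Proposition~\ref{prop:comp}(1) gives $\|Z\|\le3\lambda/2+\delta_0$. Hence $|Y_{n+1}|\le5\lambda/2+2\delta_0\le3\lambda$ off $K_{n+1}$. On $K_{n+1}$ we have $|y|\le(3\lambda+\delta_0)/2\le3\lambda$. This completes the induction.

Finally put $u=|e-Y_N|$ and $\alpha=3\lambda\kappa_N\le3\delta_0/(2H)$. Off $K_N$, equations \eqref{eq:e} and \eqref{eq:Y} give $u\le\max\{Qu,\theta+3\lambda\}+\alpha$. With \eqref{eq:inv}, this shows that $u\le\max\{Qu+\alpha,\,1-7\delta_0\}$ everywhere. So $u\le1-\tfrac{11}{2}\delta_0$, and $\|e-\hat Y_N\|\le1-4\delta_0=1-1/256$.
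\end{proof}

\begin{proposition}\label{prop:scalar}
Let each $f_x\colon\R\to\R$ be $1$-Lipschitz, with $\|f(0)\|\le M$ and $M\ge1$. Let $w=f(Qw)$ and $0<\gamma<1$. A pointwise algorithm finds $Qw$ to within $\gamma$ from $O(\log H\,\log(MH/\gamma))$ linear problems. These have $\|g\|=O(MH)$ and are solved to accuracy $\delta=\gamma/(2048H)$.
\end{proposition}
\begin{proof}
Suppose that $\|z-w\|\le D$, where $D\ge\gamma/2$. Initially $z=0$ and $D=MH$. Compute $q$ with $\|q-Qz\|\le\delta$, and let $w^\circ$ solve $w^\circ=f(q+Q(w^\circ-z))$. The function $w$ satisfies this equation up to an error $\delta$, so $\|w^\circ-w\|\le H\delta$ by Proposition~\ref{prop:comp}(2). Put
\[
D'=D+H\delta,\qquad e=\frac{w^\circ-z}{D'},\qquad k_x(s)=\frac{f_x(q(x)+D's)-z(x)}{D'} .
\]
Then $e=k(Qe)$ and $\|e\|\le1$. With $\hat Y$ from Lemma~\ref{lem:freeze},
\[
\|z+D'\hat Y-w\|\le(1-\tfrac1{256})D+2H\delta\le(1-\tfrac1{512})D .
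\]
After $O(\log(MH/\gamma))$ repetitions the error is below $\gamma/2$. One more linear problem gives $Qw$ to within $\gamma$.
\end{proof}

\subsection{Two modes and stopping}
\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumptions~\ref{ass:basic} and \ref{ass:pairs} hold, let $0<\varepsilon<1$, and put $\Lambda=\log(2mH/\varepsilon)$. The game is solved to accuracy $\varepsilon$ by a pointwise algorithm that calls a linear solver $R=O(m\Lambda^3)$ times.

Every call has $\|g\|\le e^{O(\Lambda)}$, and accuracy $\delta=e^{-O(\Lambda)}$ suffices. The numbers $R$ and $\delta$ depend only on $m$, $H$ and $\varepsilon$. Between calls, the algorithm uses $O(1)$ evaluations of $G_x$ and $O(m)$ arithmetic operations at each state.
\end{theorem}
\begin{proof}
Consider first a conservative game $S$ with two modes and $\|S(0)\|\le M$, where $M\ge1$. Let $v$ be its value and $c=Qv$. Conservativeness gives $S_x(c_1,c_2)=S_x(c_1-c_2,0)+c_2$. Therefore $w=v_1-v_2$ satisfies
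\[
w=f(Qw),\qquad f_x(s)=S_x(s,0)_1-S_x(s,0)_2 .
\]
Both terms of $f_x$ are non-decreasing and $1$-Lipschitz, so their difference is $1$-Lipschitz. Proposition~\ref{prop:scalar} finds $d=Qw=c_1-c_2$ to within $\gamma/(4H)$. Next,
\[
c_2=Q\big(S(d,0)_2+c_2\big)
\]
is a linear problem. Replacing $d$ by its estimate changes the solution by at most $\gamma/4$. Solving to accuracy $\gamma/4$ therefore gives both $c_2$ and $c_1=c_2+d$ to within $\gamma$. In all, $O(\log H\,\log(MH/\gamma))$ linear problems are used. Proposition~\ref{prop:scalar} also applies directly to Dynkin games.

Now take $m=2$ in Theorem~\ref{thm:removal}. There are $O(\Lambda)$ rounds, in which $M=O(H)$ and $\gamma$ is a constant multiple of $\varepsilon/H$. Each round thus needs $O(\Lambda^2)$ linear problems, with the stated bounds on the data and the accuracy. The case $m=1$ follows by duplicating the mode.

For general $m$, treat the classes in order. Suppose that $C$ is known to within $\eta\le1$ on the classes before $I_\ell$. Substituting these estimates in $G$ gives a game $\tilde G$ on $I_\ell$ that satisfies \eqref{eq:mono} and $\|\tilde G(0)\|\le H+2$. If $C^\ell$ is the restriction of $C$ to $I_\ell$, then \eqref{eq:mono} gives
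\[
Q\tilde G(C^\ell+\eta)\le C^\ell+\eta,\qquad Q\tilde G(C^\ell-\eta)\ge C^\ell-\eta .
\]
By Proposition~\ref{prop:comp}(3), the continuation value of $\tilde G$ is within $\eta$ of $C^\ell$. After dividing payoffs by $H+2$, the case of at most two modes finds it to within $\varepsilon/m$ from $O(\Lambda^3)$ linear problems. The error grows by at most $\varepsilon/m$ per class, and there are at most $m$ classes.
\end{proof}

\section{Running time and simulation cost}
Costs in this section are counted in real arithmetic operations, evaluations of $G_x$ and simulator calls.

We use the following result of \cite{AJSS}, which builds on the directed Laplacian solver of \cite{Cohen}. Let $B$ be a non-negative matrix of spectral radius below one, and let $I-B$ have $s$ non-zero entries. Let $K$ bound the $\ell_1$ and $\ell_\infty$ operator norms of $(I-B)^{-1}$. Given $g$ and $\eta\in(0,1)$, a randomised algorithm finds, with high probability, a vector $u$ with $\|(I-B)u-g\|_2\le\eta\|g\|_2$ in $s\cdot\operatorname{polylog}(sK/\eta)$ operations.

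\begin{corollary}\label{cor:time}
Let Assumptions~\ref{ass:basic} and \ref{ass:pairs} hold. Suppose that $E$ has $n$ states and that $Q$ is given by its $s$ non-zero entries. The value can be computed to within $\varepsilon\in(0,1)$ at all states, at expected cost
\[
m^2(n+s)\cdot\operatorname{polylog}(nmH/\varepsilon).
\]
\end{corollary}
\begin{proof}
For a linear problem with data $(a,g)$, it is enough to solve $u=g+aQu$ to accuracy $\delta$ and then multiply by $Q$. We remove the signs by the usual doubling of the state space. The vector $(u,-u)$ solves the system with matrix $I-B$ and right-hand side $(g,-g)$, where
\[
B=\begin{pmatrix}a^+Q&a^-Q\\a^-Q&a^+Q\end{pmatrix}.
\]
The row sums of $\sum_kB^k$ are at most $H$, so we may take $K=2nH$. A residual of Euclidean norm at most $\delta/H$ gives an error of at most $\delta$ in every coordinate. The residual can be checked, and the solver repeated if it fails. Apply Theorem~\ref{thm:main}.
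\end{proof}

A \emph{simulator} takes a state $x$ and returns an independent draw from $Q(x,\cdot)$, or reports death with the remaining probability.

\begin{corollary}\label{cor:sim}
Let Assumptions~\ref{ass:basic} and \ref{ass:pairs} hold, with $E$ arbitrary. Given $x_0\in E$, $\varepsilon\in(0,1)$ and a simulator, one can estimate $V(x_0)$ to within $\varepsilon$, with probability at least $4/5$, at cost $\exp(O(m\Lambda^4))$.
\end{corollary}
\begin{proof}
We replace $E$ by a random finite tree, run the algorithm of Theorem~\ref{thm:main} on that tree with a Monte Carlo solver, and evaluate only what the root needs.

\emph{Step 1: the tree.} Put $N=\lceil2H\rceil\lceil\log_2(40H/\varepsilon)\rceil$ and $B=\lceil m(40NH/\varepsilon)^2\rceil$. The root carries $x_0$. Each live node of depth less than $N$ has $B$ children, drawn from the simulator. Let $\hat Q$ give mass $1/B$ to each live child. The game on this tree has lifetime at most $N+1$. Denote its value by $\hat V$, and regard $V$ and $QV$ as functions on the nodes.

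Since $G_x$ is $1$-Lipschitz,
\[
|\hat V-V|\le\hat Q|\hat V-V|+\xi,\qquad \xi=|\hat QV-QV| .
\]
Recall that $\|V\|\le H$. At a node of depth less than $N$, the conditional mean of $\xi$ is at most $H\sqrt{m/B}$. At depth $N$ we have $\xi\le H$. Iterating the inequality from the root gives
\[
\mathsf E\,|\hat V-V|(\mathrm{root})\le NH\sqrt{m/B}+H\,Q^N\one(x_0)\le\varepsilon/20 ,
\]
where we used $Q^{\lceil2H\rceil}\one\le1/2$ (see the appendix). The error at the root therefore exceeds $\varepsilon/2$ with probability at most $1/10$.

\emph{Step 2: the solver.} Fix the tree. Apply Theorem~\ref{thm:main} to it with accuracy $\varepsilon/2$ and with $N+1$ in place of $H$, which changes $\Lambda$ by at most a constant factor. Let $\Gamma=e^{O(\Lambda)}$ be the resulting bound on $\|g\|$. The solution of a linear problem at a node $\nu$ is the mean of
\[
\sum_{k\ge1}a(\nu_1)\cdots a(\nu_{k-1})\,g(\nu_k),
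\]
where $\nu_1,\nu_2,\dots$ is a uniformly random descending path from $\nu$, stopped at a leaf or just before a dead node. This sum is bounded by $N\Gamma$. For each call and each node, estimate the mean from $K$ fresh independent paths.

Condition on the earlier calls, and suppose that they were all $\delta$-accurate. By Hoeffding's inequality, the error at a given node exceeds $\delta$ with probability at most $2\exp(-K\delta^2/(2N^2\Gamma^2))$. There are $R$ calls and at most $2B^N$ nodes. Hence some
\[
K=O\big((N\Gamma/\delta)^2(N\log B+\log R)\big)=e^{O(\Lambda)}
\]
makes every call $\delta$-accurate at every node, with probability at least $9/10$. On this event the output at the root is within $\varepsilon/2$ of $\hat V$.

\emph{Step 3: lazy evaluation.} Generate nodes, paths and estimates only when they are first needed, and store them. This does not change the law of the output. The algorithm is pointwise, so the answer to call $j$ at one node needs the answers to calls $1,\dots,j-1$ at no more than $KN$ other nodes. Let $W_j$ bound the cost of the answers to calls $1,\dots,j$ at one node. Then $W_j\le(KN+1)(W_{j-1}+e^{O(\Lambda)})$, and so $W_R\le e^{O(R\Lambda)}=\exp(O(m\Lambda^4))$.
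\end{proof}

\begin{remark}
Take a two-mode game on $\{0,\dots,T\}$ with arbitrary path dependence, and a simulator that can continue any given history. Corollary~\ref{cor:sim} gives the cost $\exp(O(\log^4(2T/\varepsilon)))$. The dimension of the driving process enters only through the cost of one simulation step and one evaluation of $G_x$.
\end{remark}

\section{Conclusion}
For any number of modes, the right to stop a switching game with bounded payoffs can be removed by logarithmically many games without stopping and Dynkin games. With two modes the auxiliary games are scalar, and the whole game reduces to polylogarithmically many linear problems. The resulting bounds are worst-case bounds with large constants, and no claim is made about practical speed. Whether such bounds hold for three or more mutually accessible modes is left open. By Theorem~\ref{thm:removal}, it is enough to decide this for conservative games.

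\appendix
\section{Supplementary proofs}
\begin{proof}[Proof of Proposition~\ref{prop:comp}]
The functions $Q^n\one$ decrease in $n$ and have sum at most $H$, so $Q^n\one\le H/(n+1)$.

(1) The function $w=(u-\beta)^+$ satisfies $Qu\le Qw+\beta$, and hence $w\le Qw+\alpha$. Iterating gives $w\le Q^nw+\alpha H$. Now let $n\to\infty$.

(2) The $n$th iterate of $z\mapsto\Phi(Qz)$ has Lipschitz constant at most $H/(n+1)$, so it is a contraction for large $n$. This gives existence and uniqueness. Next, $|z-v|\le Q|z-v|+\|\Phi(Qz)-z\|$, and part (1) gives the estimate for $z-v$. Taking $z=0$ bounds $v$. Finally, $Qv$ solves $c=Q\Phi(c)$. Conversely, if $c$ is a bounded solution of that equation, then $\Phi(c)=v$ by uniqueness, so $c=Qv$.

(3) Put $u=\max_i(c_i-z_i)^+$. By \eqref{eq:mono}, $c=Q\Phi(c)\le Q\Phi(z)+Qu\le z+\alpha+Qu$. Thus $u\le Qu+\alpha$, and part (1) applies. The second statement follows in the same way with $u=\max_i(z_i-c_i)^+$.
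\end{proof}

\end{document}
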